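\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[capitalise]{cleveref}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\bh}{\mathrm{B}}
\newcommand{\bc}{\mathrm{BC}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Btw}{\mathsf{Between}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{A Tight Exponential Lower Bound for Sketching Bhattacharyya Rejectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rejection via a joint ideal distribution thresholds a skewed Bhattacharyya divergence between a model's prediction and the Bayes posterior. This rejector is less aggressive than Chow's Rule, which it approaches as its temperature $\lambda$ grows. We ask how many bits of the two distributions must be kept in order to make the rejection decision. For $\lambda\ge2$, a rejection cost of at most one, a tolerance of $1+\eps$ in the threshold, and a large label space, the answer is $\Theta((1+1/\eps)^{\lambda})$, with absolute constants. We give an equally tight formula for every skew and every pair of thresholds. The exponential cost cannot be avoided by changing the rejector: every rule lying between the Bhattacharyya rejector and Chow's Rule needs $\Omega(e^{\lambda/(1+\eps)})$ bits, and for fixed $\eps$ this is also attained. If the model's prediction is kept in full, both costs fall to $\Theta(\lambda)$ for fixed $\eps$.
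\end{abstract}

\section{Introduction}

A rejector $r\colon\mathcal X\to\{0,1\}$ marks the inputs on which a fixed model should abstain. Let the labels be $\mathcal Y=[L]$, let $\pi(x)\in\triangle(\mathcal Y)$ be the model's prediction, and let $\pi^\star(x)$ be the Bayes posterior. For a loss $\ell$ and a rejection cost $c$, the classical choice is Chow's Rule~\cite{chow}, which abstains once the conditional risk reaches $c$.

Chow's Rule can also be obtained by reweighting the inputs toward an \emph{ideal distribution} and thresholding the resulting density ratio~\cite{shsn}. Soen~\cite{soen} instead reweights inputs and labels jointly, with a regularization weight $\lambda$ that we call the temperature. For the loss $\log(\pi^\star_y(x)/\pi_y(x))$, the two constructions give
\begin{align}
r_{\kl}(x)&=\llbracket\,\kl(\pi^\star(x)\|\pi(x))\ge c\,\rrbracket,\label{eq:chow}\\
r_{\bh}(x)&=\llbracket\,\lambda\cdot\bh_{1-1/\lambda}(\pi^\star(x)\|\pi(x))\ge c\,\rrbracket,\label{eq:joint}
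\end{align}
where $\bh_{1-1/\lambda}$ is a skewed Bhattacharyya divergence. The comparison in \cite[Lemma 2]{soen} is that $r_{\bh}\le r_{\kl}$.

Both rules take two distributions as arguments, and these are seldom available together. A teacher standing in for $\pi^\star$ cannot be queried at prediction time without defeating the purpose of deferral~\cite{stjn}. To compute the decisions afterwards, for an audit or as training targets, one must store a record of $\pi(x)$. When $\mathcal Y$ is a vocabulary or a set of sequences, the length of that record should not grow with $L$. Such a record is called a \emph{sketch}.

Small sketches are known for symmetric divergences such as Hellinger and Jensen--Shannon~\cite{akmvv}. (If the probabilities arrive as a stream of increments, there are strong impossibility results~\cite{gim}.) Asymmetry is known to make near neighbor search with Bregman divergences harder~\cite{av}. The closest work to ours is by Andoni, B{\l}asiok, and Filtser~\cite{abf}. They estimate the inner product of vectors in the unit balls of $\ell_\lambda$ and its dual to additive error $\eta$, using one message from the holder of the first vector. For $\lambda\ge2$ they prove the bounds $\Omega(\eta^{-\lambda})$ and $O(\eta^{-\lambda}\log(L/\eta))$. A Bhattacharyya coefficient is such an inner product, so the exponent $\lambda$ already appears in their work. Applied to \cref{eq:joint} with tolerance $1+\eps$, however, their protocol needs $\eta=O(\eps c/\lambda)$, so the base of its exponential grows with $\lambda/c$.

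In this paper, we determine the sketch size of the Bhattacharyya rejector up to an absolute constant, for all temperatures and thresholds at once (\cref{thm:gap}). We then find how much can be gained from the slack in $r_{\bh}\le r_{\kl}$. Using a rule between the two lowers the base of the exponential from $1+1/\eps$ to $e^{1/(1+\eps)}$, and no further (\cref{thm:lower,thm:between}). The lower bounds come from one explicit example, and most of the work lies in proving that this example is extremal. The same construction closes the logarithmic gap in~\cite{abf} for $\lambda\ge2$.

\section{Chow's Rule and Rejection with a Gap}

Fix an input and write $p=\pi^\star(x)$ and $q=\pi(x)$. We say that the \emph{teacher} holds $p$ and the \emph{model} holds $q$. Logarithms are natural. For $\lambda>1$, let
\[
\bc=\sum_y p_y^{1-1/\lambda}q_y^{1/\lambda},\qquad
\bh=-\log\bc,\qquad
\kl=\sum_y p_y\log\frac{p_y}{q_y}.
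\]

\begin{lemma}[{\cite[Lemma 2]{soen}}]\label{lem:soen}
For every $\lambda>1$, we have $\lambda\bh\le\kl$.
\end{lemma}

The constant here cannot be improved, since equality holds whenever $p/q$ is constant on the support of $p$. For other pairs the two sides can be far apart, which leaves room for many rejectors between \cref{eq:chow,eq:joint}. We study the cheapest of these alongside the Bhattacharyya rejector itself.

\begin{definition}
Let $\lambda>1$, $0<\kappa_1<\kappa_2$, and $c,\eps>0$.
\begin{itemize}
\item In $\Gap(\lambda,\kappa_1,\kappa_2)$, one must accept if $\bh\le\kappa_1$ and reject if $\bh\ge\kappa_2$.
\item In $\Btw(\lambda,c,\eps)$, one must accept if $\kl\le c$ and reject if $\lambda\bh\ge(1+\eps)c$.
\end{itemize}
Either answer is allowed on all other pairs $(p,q)$.
\end{definition}

\begin{definition}
A \emph{sketch of size $s$} encodes $p$ and $q$ separately into $s$ bits each, and a decoder answers from the two strings. In a \emph{model-to-teacher protocol}, only $q$ is encoded and the decoder sees $p$ in full. A \emph{teacher-to-model protocol} is the reverse. Randomness is shared, computation is unrestricted, and for each pair $(p,q)$ the answer must be valid with probability at least $2/3$.
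\end{definition}

A sketch yields a protocol in each direction. Implied constants are absolute unless they carry a subscript. The thresholds of $\Gap$ will matter only through
\begin{equation}\label{eq:R}
R=\frac{1-e^{-\kappa_2}}{e^{-\kappa_1}-e^{-\kappa_2}}>1 .
\end{equation}

\begin{example}\label{ex:R}
The rejector in \cref{eq:joint} with tolerance $1+\eps$ has $\kappa_1=c/\lambda$ and $\kappa_2=(1+\eps)c/\lambda$. By \cref{lem:soen}, any solution of this $\Gap$ problem solves $\Btw(\lambda,c,\eps)$. We can write
\[
R=\frac{e^{\kappa_2}-1}{e^{\kappa_2-\kappa_1}-1}
=e^{\kappa_1}\frac{1-e^{-\kappa_2}}{1-e^{-(\kappa_2-\kappa_1)}} .
\]
As $(e^u-1)/u$ is increasing and $(1-e^{-u})/u$ is decreasing,
\begin{equation}\label{eq:Rbounds}
(1+1/\eps)^\lambda\le R^\lambda\le e^{c}\,(1+1/\eps)^\lambda .
\end{equation}
\end{example}

\section{Lower Bounds through Rare Labels}

In the following example, the model spreads some mass over many rare labels, and the teacher puts the same mass on a single label. The decision depends on whether the model anticipated that label.

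\begin{example}\label{ex:hard}
Take the labels $\{0\}\cup([M]\times\{0,1\})$ and a weight $w\in(0,1)$. For $i\in[M]$ and $\xi\in\{0,1\}^M$, let
\[
p^{i}=(1-w)\,\delta_0+w\,\delta_{(i,1)},\qquad
q^{\xi}=(1-w)\,\delta_0+\frac wM\sum_{j=1}^M\delta_{(j,\xi_j)} .
\]
If $\xi_i=0$, the pair $(p^i,q^\xi)$ has $\bc=1-w$. If $\xi_i=1$, it has
\[
\bc=1-w+wM^{-1/\lambda},\qquad \kl=w\log M .
\]
\end{example}

When the second case must be accepted and the first rejected, a record of $q^\xi$ has to reveal any requested bit of $\xi$. This is the standard reduction from indexing~\cite{knr}, which also underlies the $\eta^{-\lambda}$ lower bound for inner products. Since $\kl$ grows only logarithmically in $M$, even Chow's Rule accepts the second case for exponentially large $M$.

\begin{theorem}\label{thm:lower}
Let $\lambda>1$ and $L\ge3$. Set $N=R^\lambda$ for $\Gap(\lambda,\kappa_1,\kappa_2)$, and $N=e^{\lambda/(1+\eps)}$ for $\Btw(\lambda,c,\eps)$. For either problem, every model-to-teacher protocol, and hence every sketch, uses at least
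\[
\tfrac1{26}\min\{N,\;L-2\}
\]
bits. This remains true if $p$ and $q$ are promised to have full support.
\end{theorem}

The last sentence covers softmax outputs. The theorem also limits rejectors that compare an embedding of the teacher with an embedding of the model, in any dimension.

\begin{corollary}\label{cor:margin}
Let $L\ge e^{\lambda/(1+\eps)}+2$, and let $\Phi,\Psi$ map $\triangle(\mathcal Y)$ to the unit sphere of a real Hilbert space. Suppose that $\langle\Phi(p),\Psi(q)\rangle\ge\tau+\eta$ whenever $\kl\le c$, and that $\langle\Phi(p),\Psi(q)\rangle\le\tau-\eta$ whenever $\lambda\bh\ge(1+\eps)c$. Then $\eta=O(e^{-\lambda/(2+2\eps)})$.
\end{corollary}

\section{Matching Sketches through Clipped Divergences}

We now show that \cref{ex:hard} is the worst case up to a constant factor, even when both distributions are compressed.

\begin{theorem}\label{thm:gap}
Let $\lambda>1$, $0<\kappa_1<\kappa_2$, and $\Lambda=\max\{\lambda,\lambda/(\lambda-1)\}$. For every $L$, the problem $\Gap(\lambda,\kappa_1,\kappa_2)$ has a sketch of size $O(R^\Lambda)$. If $L\ge R^\Lambda+2$, the smallest sketch has size $\Theta(R^\Lambda)$.
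\end{theorem}

By \cref{eq:Rbounds}, this is $\Theta((1+1/\eps)^\lambda)$ in \cref{ex:R} whenever $\lambda\ge2$ and $c\le1$, however small $c$ is. The theorem also singles out the unskewed divergence $\lambda=2$ as the only one with quadratic cost in $R$.

\begin{theorem}\label{thm:between}
Let $\lambda\ge2$, $0<c\le1$, and $\eps>0$. For every $L$, the problem $\Btw(\lambda,c,\eps)$ has a sketch of size $O_\eps(e^{\lambda/(1+\eps)})$. If $L\ge e^{\lambda/(1+\eps)}+2$, the smallest sketch has size $\Theta_\eps(e^{\lambda/(1+\eps)})$.
\end{theorem}

Thus, on large label spaces, an $s$-bit rejector can lie between the two rules up to temperature $(1+\eps)\log s\pm O_\eps(1)$, and no higher. At a tolerance of ten percent, the Bhattacharyya rejector costs order $11^\lambda$ bits, while the cheapest rule between it and Chow's Rule costs order $(2.48\ldots)^\lambda$. We do not determine the best dependence of the prefactor on $\eps$ in \cref{thm:between}.

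The construction has three steps. The first estimates an inner product with an error proportional to its distance from one. Part (a) is the random hyperplane sketch~\cite{knr,charikar}. Real versions of part (b) are familiar from distance sketching~\cite{kor}. We need the imaginary part as well, because it carries the asymmetry between $p$ and $q$.

\begin{lemma}\label{lem:ip}
Let $\phi,\psi$ be unit vectors in a separable complex Hilbert space, and let $\eta\in(0,1]$ and $\delta>0$ be given. With sketches of size $O(\eta^{-2})$ and success probability $0.99$, one can estimate $\langle\phi,\psi\rangle$
\begin{enumerate}
\item[(a)] to within $\eta$;
\item[(b)] to within $\eta\delta$, provided that $|1-\langle\phi,\psi\rangle|\le\delta$.
\end{enumerate}
\end{lemma}

The second step applies this to the features $p_y^{1/2+\ii\omega}$, which have been used for symmetric kernels and divergences~\cite{vz,akmvv}. For a function $k(u)=\int e^{\ii\omega u}\dd m(\omega)$, where $m$ is a complex measure, define
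\[
\|k\|=\int(1+\omega^2)\dd|m|(\omega),\qquad
S_k=\sum_y\sqrt{p_yq_y}\;k\Big(\log\frac{p_y}{q_y}\Big).
\]
Here and below, a term of this form is zero when $p_yq_y=0$. Let $H=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$.

\begin{lemma}\label{lem:fourier}
Let $\|k\|<\infty$, $\bar H>0$, and $\eta\in(0,1]$. There is a sketch of size $O(\eta^{-2})$ that estimates $S_k$ to within $\eta\|k\|\bar H$, with probability $0.95$, whenever $H\le\bar H$.
\end{lemma}

The Bhattacharyya coefficient at temperature $\mu$ has the form $S_k$ with $k(u)=e^{(1/2-1/\mu)u}$, which is unbounded for $\mu>2$. The third step therefore replaces $p_y^{1-1/\mu}q_y^{1/\mu}$ by a smooth version of $\max\{p_y^{1-1/\mu}q_y^{1/\mu},\,tp_y\}$. This amounts to clipping the loss $\log(p_y/q_y)$ at $\mu\log(1/t)$.

\begin{lemma}\label{lem:clip}
Let $\mu\ge2$ and $t\in(0,1)$. There is a real function $k$ with $\|k\|=O(t^{1-\mu/2})$ such that, for all $p_y,q_y\ge0$, the quantity
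\[
K_y=tp_y+\frac1\mu\sqrt{p_yq_y}\;k\Big(\log\frac{p_y}{q_y}\Big)
\]
satisfies
\begin{enumerate}
\item[(i)] $0\le K_y-p_y^{1-1/\mu}q_y^{1/\mu}\le tp_y$;
\item[(ii)] $K_y=p_y^{1-1/\mu}q_y^{1/\mu}$ if $p_y\le t^{-\mu}q_y$;
\item[(iii)] $K_y\le(1+8/\mu)\,tp_y$ if $p_y>t^{-\mu}q_y$.
\end{enumerate}
\end{lemma}

These steps must be combined with care, since losing a constant factor in $t$ costs a factor exponential in $\mu$. The estimation error grows with $H$, but we show that the separation between the two cases also grows with $H$. Moreover, a larger $H$ permits a lower clipping level. The sketches for all relevant scales of $H$ then have sizes bounded by a geometric series.

We state the result for two temperatures, so that it implies both theorems. Let $T_\lambda=\lambda\big(1-\sum_yp_y^{1-1/\lambda}q_y^{1/\lambda}\big)$.

\begin{proposition}\label{prop:main}
Let $2\le\lambda\le\mu<\infty$ and $0<a<b$. Put
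\[
\gamma=\frac ab,\qquad \sigma=1-\frac{\gamma\lambda}{\mu},\qquad \nu=\frac{1-\gamma}{\sigma}\in(0,1].
\]
A sketch of size $O(\sigma^{-\mu}\nu^{-3})$ distinguishes $T_\mu\le a$ from $T_\lambda\ge b$.
\end{proposition}

\Cref{lem:clip} also applies to signed vectors. It then matches the lower bound of~\cite{abf} without a logarithmic factor, and without either vector being seen in full.

\begin{corollary}\label{cor:lp}
Let $\lambda\ge2$ and $\eta\in(0,1)$. For $\mathbf a,\mathbf b\in\mathbb R^L$ with $\|\mathbf a\|_{\lambda/(\lambda-1)}\le1$ and $\|\mathbf b\|_\lambda\le1$, a sketch of size $O(\eta^{-\lambda})$ estimates $\langle\mathbf a,\mathbf b\rangle$ to within $\eta$.
\end{corollary}

\section{The Direction of Communication}

The exponential cost is caused by compressing the model's prediction. When only the teacher is compressed, the cost is linear in the temperature, and interaction does not lower its order.

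\begin{theorem}\label{thm:direction}
Let $0<c\le1$, $\eps>0$, $\lambda\ge2+\eps$, and $L\ge3$. Both problems of \cref{ex:R} have teacher-to-model protocols with $O_\eps(\lambda)$ bits. Both need $\Omega(\min\{L,\lambda/(1+\eps)\})$ bits even with arbitrary two-way communication. Distinguishing $\kl\le c$ from $\kl=\infty$ needs $\Omega(L)$ bits of two-way communication.
\end{theorem}

For $c\le1$, $\lambda\ge2+\eps$, and large $L$, the costs at tolerance $1+\eps$ are therefore as follows.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & Sketch, or & Teacher-to-model,\\
Rejector & model-to-teacher & or two-way\\
\hline
Bhattacharyya & $\Theta((1+1/\eps)^\lambda)$ & $\Theta_\eps(\lambda)$\\
Cheapest rule in between & $\Theta_\eps(e^{\lambda/(1+\eps)})$ & $\Theta_\eps(\lambda)$\\
Chow's Rule & $\Omega(L)$ & $\Omega(L)$\\
\hline
\end{tabular}
\end{center}

Being less aggressive than Chow's Rule thus has a concrete benefit: the decision can be made from a number of bits that does not depend on the label space. Our upper bounds concern only this number of bits. The encoders use tensor powers, and we make no claim about their running time.

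\begin{thebibliography}{99}
\bibitem{akmvv} Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S., Venkatasubramanian, S.: Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225 (2015)
\bibitem{av} Abdullah, A., Venkatasubramanian, S.: A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. In: STOC (2015)
\bibitem{abf} Andoni, A., B{\l}asiok, J., Filtser, A.: Communication complexity of inner product in symmetric normed spaces. In: ITCS (2023)
\bibitem{br} Braverman, M., Rao, A.: Information equals amortized communication. IEEE Trans. Inf. Theory 60(10) (2014)
\bibitem{charikar} Charikar, M.: Similarity estimation techniques from rounding algorithms. In: STOC (2002)
\bibitem{chow} Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory 16(1) (1970)
\bibitem{gim} Guha, S., Indyk, P., McGregor, A.: Sketching information divergences. Machine Learning 72 (2008)
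\bibitem{ks} Kalyanasundaram, B., Schnitger, G.: The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5(4) (1992)
\bibitem{knr} Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Computational Complexity 8(1) (1999)
\bibitem{kor} Kushilevitz, E., Ostrovsky, R., Rabani, Y.: Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput. 30(2) (2000)
\bibitem{razborov} Razborov, A.A.: On the distributional complexity of disjointness. Theor. Comput. Sci. 106(2) (1992)
\bibitem{soen} Soen, A.: A connection between learning to reject and Bhattacharyya divergences. arXiv:2505.05273 (2025)
\bibitem{shsn} Soen, A., Husain, H., Schulz, P., Nguyen, V.: Rejection via learning density ratios. In: NeurIPS (2024)
\bibitem{stjn} Soen, A., Thobaben, R., Jald\'en, J., Nock, R.: Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557 (2026)
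\bibitem{vz} Vedaldi, A., Zisserman, A.: Efficient additive kernels via explicit feature maps. IEEE Trans. Pattern Anal. Mach. Intell. 34(3) (2012)
\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

\section{Proof of \cref{thm:lower} and \cref{cor:margin}}

\begin{proof}
Let $M=\min\{\lceil N\rceil-1,\lfloor(L-1)/2\rfloor\}$. Since $N>1$, we have $1\le M<N$ and $M\ge\frac12\min\{N,L-2\}$. For $\Btw$, put $\kappa_2=(1+\eps)c/\lambda$. In both problems, use \cref{ex:hard} with $w=1-e^{-\kappa_2}$.

If $\xi_i=0$, then $\bh=\kappa_2$ and the pair must be rejected. If $\xi_i=1$, the pair must be accepted, because
\begin{align*}
\bc&>1-w+w/R=e^{-\kappa_1} &&\text{in }\Gap,\\
\kl&=w\log M<\kappa_2\cdot\lambda/(1+\eps)=c &&\text{in }\Btw.
\end{align*}

To obtain full support, first increase $w$ slightly, so that both cases satisfy their conditions strictly. Then mix every $p^i$ and $q^\xi$ with the uniform distribution on $[L]$, using the same small weight. The conditions persist, since $\bc$ is continuous and $\kl$ cannot increase, by joint convexity.

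Now let $\xi$ be uniform, let $E$ be the $s$-bit encoding of $q^\xi$, and let $Z$ be the shared randomness. Running the decoder with $p^i$ recovers $\xi_i$ with probability at least $2/3$. Measure information in bits and let $h_2$ be the binary entropy. Independence of the $\xi_i$ and Fano's inequality give
\[
s\ge I(\xi;E\mid Z)\ge\sum_{i=1}^M I(\xi_i;E\mid Z)\ge M\big(1-h_2(1/3)\big)\ge\frac M{13}.
\]
This proves the theorem.

For the corollary, the finitely many embeddings of the $p^i$ and $q^\xi$ span a finite-dimensional space. \Cref{lem:ip}(a) with accuracy $\eta/2$ decides all pairs $(p^i,q^\xi)$ using $O(\eta^{-2})$ bits. Hence $\eta^{-2}=\Omega(e^{\lambda/(1+\eps)})$. \qed
\end{proof}

\section{Proof of \cref{lem:ip}}

\begin{proof}
(a) View the space as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. A shared standard Gaussian linear functional takes different signs on $\phi$ and $\psi$ with probability $\arccos(\operatorname{Re}\langle\phi,\psi\rangle)/\pi$. The cosine is Lipschitz, so $O(\eta^{-2})$ independent sign bits estimate the real part to within $\eta/2$ with probability $0.995$. The pair $(\phi,\ii\psi)$ gives the imaginary part in the same way.

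(b) If $\delta\ge1/4$, use (a) with accuracy $\eta/4$. Otherwise let $z=\langle\phi,\psi\rangle$ and $n=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$. The principal logarithm satisfies
\[
|n\log z|\le\frac{n\delta}{1-\delta}\le\frac13 .
\]
Thus $z$ is the principal $n$th root of $z^n$, and $|z^n-1|\le e^{1/3}-1<0.4$.

Use (a) to estimate $z^n=\langle\phi^{\otimes n},\psi^{\otimes n}\rangle$ to within $\eta/20$, and output the principal $n$th root of the estimate. Both $z^n$ and its estimate lie in the disc of radius $1/2$ about $1$. On this disc, the derivative of the root has modulus at most $2/n\le16\delta$. The error is therefore at most $\eta\delta$. \qed
\end{proof}

\section{Proof of \cref{lem:fourier}}

\begin{proof}
Let $A(\omega)=\sum_yp_y^{1/2+\ii\omega}q_y^{1/2-\ii\omega}$, so that $S_k=\int A\dd m$. We first show that
\begin{equation}\label{eq:A}
|1-A(\omega)|\le3(1+\omega^2)H .
\end{equation}
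As $p$ and $q$ each sum to one,
\[
1-A(\omega)=\sum_y\Big[\frac{p_y+q_y}2+\ii\omega(p_y-q_y)-p_y^{1/2+\ii\omega}q_y^{1/2-\ii\omega}\Big].
\]
A term with $p_yq_y=0$ has modulus at most $(\frac12+|\omega|)(\sqrt{p_y}-\sqrt{q_y})^2$. For any other term, put $u=\log(p_y/q_y)$ and $d=\cosh(u/2)-1$. The term equals
\[
\sqrt{p_yq_y}\,\Big[d+\ii\omega\big(2\sinh(u/2)-u\big)-\big(e^{\ii\omega u}-1-\ii\omega u\big)\Big].
\]
We have $|2\sinh(u/2)-u|\le2d$, because $e^{-|u|/2}\ge1-|u|/2$. We also have $|e^{\ii\omega u}-1-\ii\omega u|\le\omega^2u^2/2\le4\omega^2d$. Since $2d\sqrt{p_yq_y}=(\sqrt{p_y}-\sqrt{q_y})^2$, the modulus of the term is at most $(\frac12+|\omega|+2\omega^2)(\sqrt{p_y}-\sqrt{q_y})^2$. Summing proves \cref{eq:A}.

By scaling, assume $\|k\|=1$. Write $m=\sum_{r=0}^3\ii^r m_r$ with positive measures $m_r\le|m|$. For each $r$, define the unit vector
\[
\phi_r(p)=\Big(\big(p_y^{1/2+\ii\omega}\big)_{\omega,y},\ \sqrt{1-m_r(\mathbb R)}\Big)\in L^2(m_r;\mathbb C^L)\oplus\mathbb C .
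\]
Then
\[
D_r:=1-\langle\phi_r(p),\phi_r(q)\rangle=\int(1-A)\dd m_r,
\]
and $|D_r|\le3\bar H$ by \cref{eq:A}. Apply \cref{lem:ip}(b) with $\delta=3\bar H$ and accuracy $\eta/12$. With probability at least $0.96$, all four $D_r$ are estimated to within $\eta\bar H/4$. The identity $S_k=m(\mathbb R)-\sum_r\ii^rD_r$ finishes the proof. \qed
\end{proof}

\section{Proof of \cref{lem:clip}}

\begin{proof}
Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. Let $W(v)=e^v(1-\chi(v))$ and $W_1(v)=vW'(v)$. These are Schwartz functions, so $\|W\|$ and $\|W_1\|$ are finite absolute constants. Define
\begin{gather*}
\theta=\frac12-\frac1\mu,\qquad U=\mu\log\frac1t,\\
\Delta(v)=W(\theta v)-W(v/2),\qquad k(u)=\mu\,e^{\theta U}\Delta(u-U).
\end{gather*}

\emph{The norm.} The norm $\|\cdot\|$ is invariant under translation. It does not increase under the dilation $v\mapsto\alpha v$ for $\alpha\in[0,1]$. For $\mu\le4$, this gives $\|\Delta\|\le2\|W\|\le8\|W\|/\mu$. For $\mu\ge4$, we have $\theta\ge1/4$ and
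\[
\Delta(v)=-\int_\theta^{1/2}\frac{W_1(\alpha v)}{\alpha}\dd\alpha,
\]
so $\|\Delta\|\le4\|W_1\|/\mu$. In both cases, $\|k\|=O(e^{\theta U})=O(t^{1-\mu/2})$.

\emph{The three properties.} If $p_yq_y=0$, then $K_y=tp_y$ and the properties are immediate. Otherwise let $v=\log(p_y/q_y)-U$. Then
\[
\sqrt{p_yq_y}\,e^{\theta U}=tp_ye^{-v/2},\qquad p_y^{1-1/\mu}q_y^{1/\mu}=tp_ye^{-v/\mu}.
\]
Substituting the definition of $k$ gives
\begin{equation}\label{eq:K}
K_y=tp_y\Big[\chi(v/2)+e^{-v/\mu}\big(1-\chi(\theta v)\big)\Big].
\end{equation}
The condition $p_y\le t^{-\mu}q_y$ says that $v\le0$. Both values of $\chi$ then vanish, which proves (ii), and (i) in this case.

For $v>0$, we have
\[
K_y-p_y^{1-1/\mu}q_y^{1/\mu}=tp_y\big[\chi(v/2)-e^{-v/\mu}\chi(\theta v)\big].
\]
The bracket lies in $[0,1]$ because $\theta v\le v/2$, which proves (i). Finally, \cref{eq:K} gives $K_y\le tp_y[1+\chi(v/2)-\chi(\theta v)]$, so (iii) follows from $\chi(v/2)-\chi(\theta v)\le8/\mu$. This last bound is trivial for $\mu\le4$. For $\mu\ge4$, the difference vanishes when $v\ge4$, and is at most $2v/\mu$ otherwise. \qed
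\end{proof}

\section{Proof of \cref{prop:main}}

\begin{proof}
\emph{Step 1: comparing temperatures.} Write $T_\lambda=\sum_yF_\lambda(p_y,q_y)$, where
\[
F_\lambda(p_y,q_y)=(\lambda-1)p_y+q_y-\lambda p_y^{1-1/\lambda}q_y^{1/\lambda}.
\]
In particular, $F_2(p_y,q_y)=(\sqrt{p_y}-\sqrt{q_y})^2$ and $T_2=H$. For $p_y>0$,
\[
F_\lambda(p_y,q_y)=q_y-p_y+\lambda p_y\big(1-(q_y/p_y)^{1/\lambda}\big).
\]
By convexity of the exponential, this is nondecreasing in $\lambda>1$, with limit $q_y-p_y+p_y\log(p_y/q_y)$. For $p_y=0$, it is constant in $\lambda$. Also, $F_\lambda(p_y,q_y)=(\lambda-1)F_{\lambda'}(q_y,p_y)$, where $\lambda'=\lambda/(\lambda-1)\le2$. Hence, for $2\le\lambda\le\mu$,
\begin{equation}\label{eq:compare}
0\le F_2\le F_\lambda\le F_\mu,\qquad F_\lambda\le(\lambda-1)F_2,\qquad T_\mu\le\kl .
\end{equation}

\emph{Step 2: a family of clipped divergences.} For $g\in[0,1)$, apply \cref{lem:clip} with
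\[
t=\frac{\mu-3/2}{\mu+8}\Big(1-\frac{g\lambda}\mu\Big),
\]
and call the resulting function $k_g$. Since $\big(\frac{\mu+8}{\mu-3/2}\big)^\mu\le16e^8$ for $\mu\ge2$,
\begin{equation}\label{eq:norm}
\|k_g\|^2=O\big((1-g\lambda/\mu)^{2-\mu}\big).
\end{equation}
Let $G_y=(\mu-1)p_y+q_y-\mu K_y$, and let
\[
G(g)=\sum_yG_y=\mu(1-t)-S_{k_g}.
\]
We claim that
\begin{equation}\label{eq:sandwich}
g\,T_\lambda+\frac{1-g}2\,H\;\le\;G(g)\;\le\;T_\mu .
\end{equation}
The upper bound follows from \cref{lem:clip}(i). We check the lower bound term by term. If $p_y\le t^{-\mu}q_y$, then (ii) and \cref{eq:compare} give $G_y=F_\mu\ge gF_\lambda+(1-g)F_2$.

Otherwise $q_y<p_y$, so $F_2\le p_y$ and $F_\lambda\le(\lambda-1)p_y$. Since $\lambda\le\mu$, our choice of $t$ satisfies $(\mu+8)t\le\mu-\frac32-g(\lambda-\frac32)$. Property (iii) now gives
\[
G_y\ge\big(\mu-1-(\mu+8)t\big)p_y\ge\Big(g(\lambda-1)+\frac{1-g}2\Big)p_y\ge gF_\lambda+\frac{1-g}2F_2 .
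\]
This proves \cref{eq:sandwich}.

\emph{Step 3: locating $H$.} For any $h>0$, a sketch of constant size can answer ``small'' if $H\le h$ and ``large'' if $H\ge2h$. If $h>1$, it always answers ``small'', as $H\le2$. If $h\le1$, let $n=\lceil1/h\rceil$ and $z=(1-h/2)^n\in[1/4,e^{-1/2}]$. The inner product
\[
\big\langle\sqrt p^{\,\otimes n},\sqrt q^{\,\otimes n}\big\rangle=(1-H/2)^n
\]
is at least $z$ in the first case and at most $z^2\le z-3/16$ in the second. So \cref{lem:ip}(a) applies.

Let $h_j=2^jb/(2\lambda)$, and let $J\ge0$ be the least integer with $h_J\ge a$. Then $2^J\le\max\{1,4\gamma\lambda\}$. Include this test for each of $h_0,\dots,h_J$, repeated so that all tests are correct with probability $0.99$. Because $\sigma^{-\mu}\ge e^{\gamma\lambda}$, the number of bits used is
\[
O\big((J+1)\log(J+2)\big)=O(2^J)=O(\sigma^{-\mu}).
\]

Suppose all tests are correct. There are three cases.
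\begin{itemize}
\item No test answers ``small''. Then $T_\mu\ge H>h_J\ge a$, and the decoder rejects.
\item Test $0$ answers ``small''. Then $H<b/\lambda$, so $T_\lambda<b$ by \cref{eq:compare}, and the decoder accepts.
\item The first test to answer ``small'' has index $j\ge1$. Then $h_j/2<H<2h_j$.
\end{itemize}

\emph{Step 4: deciding at scale $j$.} For $1\le j\le J$, let
\[
g_j=\gamma-\frac{(1-\gamma)h_j}{8b}.
\]
Minimality of $J$ gives $h_j<2a$, so $0<g_j<\gamma$. Suppose that $h_j/2<H<2h_j$. If $T_\mu\le a$, then $G(g_j)\le a$ by \cref{eq:sandwich}. If $T_\lambda\ge b$, the same inequality gives
\[
G(g_j)\ge g_jb+\frac{(1-\gamma)h_j}4=a+\frac{(1-\gamma)h_j}8 .
\]
It therefore suffices to estimate $S_{k_{g_j}}$ to within $(1-\gamma)h_j/20$. We use \cref{lem:fourier} with $\bar H=2h_j$, which takes $O(1+\|k_{g_j}\|^2/(1-\gamma)^2)$ bits. Note that
\[
1-\frac{g_j\lambda}\mu=\sigma\Big(1+\frac{\nu2^j}{16\mu}\Big).
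\]
By \cref{eq:norm}, the size at scale $j$ is thus
\begin{equation}\label{eq:cost}
O\left(\frac{(1-g_j\lambda/\mu)^{2-\mu}}{(1-\gamma)^2}\right)
=O\left(\sigma^{-\mu}\nu^{-2}\Big(1+\frac{\nu2^j}{16\mu}\Big)^{2-\mu}\right).
\end{equation}

The full sketch contains these $J$ sketches, with randomness independent of Step 3. The decoder reads only the one selected in Step 3, so it succeeds with probability at least $0.99\cdot0.95>2/3$.

It remains to sum \cref{eq:cost} over $j$. If $\mu<4$, then $J\le4$ and the last factor is at most one. If $\mu\ge4$, Bernoulli's inequality bounds the last factor by $32/(\nu2^j)$, and these bounds sum to at most $32/\nu$. In both cases, the total size is $O(\sigma^{-\mu}\nu^{-3})$. \qed
\end{proof}

\section{Proof of \cref{thm:gap,thm:between}}

\begin{proof}
For \cref{thm:gap}, exchanging $p$ with $q$ and $\lambda$ with $\lambda/(\lambda-1)$ leaves $\bh$ unchanged. We may therefore assume $\lambda=\Lambda\ge2$. Apply \cref{prop:main} with
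\[
\mu=\lambda,\qquad a=\lambda(1-e^{-\kappa_1}),\qquad b=\lambda(1-e^{-\kappa_2}).
\]
Then $\sigma=1-\gamma=1/R$ and $\nu=1$, so the size is $O(R^\lambda)$. The lower bound is \cref{thm:lower}.

For \cref{thm:between}, the lower bound is again \cref{thm:lower}. Let $\lambda_0=2(1+\eps)/\eps$. If $\lambda<\lambda_0$, then \cref{ex:R} and \cref{thm:gap} give a sketch of size $O((1+1/\eps)^{\lambda_0})=O_\eps(1)$.

If $\lambda\ge\lambda_0$, take $a=c$ and $b=\lambda(1-e^{-(1+\eps)c/\lambda})$. The inequality $1/(1-e^{-u})\le1+1/u$ and the bound $c\le1$ give
\[
\gamma\lambda\le1+\frac\lambda{1+\eps},\qquad\text{and hence}\qquad 1-\gamma\ge\frac1{\lambda_0}.
\]
As $\mu\to\infty$, we have $\sigma^{-\mu}\to e^{\gamma\lambda}$. Fix $\mu\ge\lambda$ with $\sigma^{-\mu}\le2e^{\gamma\lambda}$. By \cref{eq:compare}, $\kl\le c$ implies $T_\mu\le a$. The condition $\lambda\bh\ge(1+\eps)c$ is equivalent to $T_\lambda\ge b$. Since $\nu\ge1-\gamma$, \cref{prop:main} gives a sketch of size $O(\lambda_0^3\,e^{\lambda/(1+\eps)})$. \qed
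\end{proof}

\section{Proof of \cref{cor:lp}}

\begin{proof}
Put $p_y=|\mathbf a_y|^{\lambda/(\lambda-1)}$ and $q_y=|\mathbf b_y|^\lambda$, so that $p$ and $q$ each sum to at most one. Take $k$ from \cref{lem:clip} with $\mu=\lambda$ and $t=(1-1/\lambda)\eta$. Property (i) gives $\big|K_y-tp_y-|\mathbf a_y\mathbf b_y|\big|\le tp_y$. Hence $|S/\lambda-\langle\mathbf a,\mathbf b\rangle|\le t$, where
\[
S=\int\sum_y\operatorname{sgn}(\mathbf a_y)\,p_y^{1/2+\ii\omega}\cdot\operatorname{sgn}(\mathbf b_y)\,q_y^{1/2-\ii\omega}\dd m(\omega).
\]
Absorb the phase of $m$ into the first factor. Then $S$ is the inner product in $L^2(|m|;\mathbb C^L)$ of a vector determined by $\mathbf a$ and a vector determined by $\mathbf b$, each of squared norm at most $\|k\|$. Divide both by $\|k\|^{1/2}$, and pad them to unit length in two new orthogonal directions. \Cref{lem:ip}(a) then estimates $S$ to within $\eta$, using
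\[
O(1+\|k\|^2/\eta^2)=O(t^{2-\lambda}/\eta^2)=O(\eta^{-\lambda})
\]
bits. The total error is at most $t+\eta/\lambda=\eta$. \qed
\end{proof}

\section{Proof of \cref{thm:direction}}

\begin{proof}
\emph{Lower bounds.} Suppose two parties hold $\xi,\xi'\in\{0,1\}^n$. Deciding whether $\xi_i=\xi'_i=1$ for some $i$, with success probability $2/3$, requires $\Omega(n)$ bits of two-way communication, even with shared randomness~\cite{ks,razborov}.

Take the labels $\{0\}\cup([n]\times\{0,1\})$, and let $p_0=q_0=1-c$. For each $i$, the teacher puts mass $c/n$ on $(i,\xi_i)$. The model puts mass $c/n$ on $(i,0)$ if $\xi'_i=1$, and otherwise splits it equally between $(i,0)$ and $(i,1)$.

If the strings share no $1$, then $p_y\le2q_y$ for all $y\neq0$, so $\kl\le c\log2\le c$. If they share a $1$, some label has $p_y=c/n$ and $q_y=0$. Then $\kl=\infty$, and
\[
\lambda\bh\ge T_\lambda\ge F_\lambda(c/n,0)=(\lambda-1)c/n .
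\]
The choice $n=\lfloor\min\{(L-1)/2,(\lambda-1)/(1+\eps)\}\rfloor$ proves the bound for $\Btw$, and hence for $\Gap$. The choice $n=\lfloor(L-1)/2\rfloor$ proves the bound for $\kl$.

\emph{Upper bound.} It suffices to solve $\Gap$. Replacing $p$ and $q$ by their $\lfloor1/\kappa_1\rfloor$-fold products multiplies $\bh$ by $\lfloor1/\kappa_1\rfloor$, so we may assume $\kappa_1\in[1/2,1]$. We continue to write $L$ for the number of labels. The two cases now differ in $\bc$ by at least $e^{-1}(1-e^{-\eps/2})$, which we denote by $10\eta$. We estimate $\bc$ to within $4\eta$, using rejection sampling and hashing as in~\cite{br}.

Let $n=\lceil10/\eta^2\rceil$ and $\delta=1/(30n)$. The following experiment is repeated $n$ times independently. The shared randomness contains independent uniform points $(Y_i,V_i)\in[L]\times[0,1]$ for $i\ge1$, and an independent random hash function. The teacher finds the first index $I$ with $V_I\le p_{Y_I}$. Then $Y=Y_I$ has law $p$, and $\mathbb E[I]=L$. The teacher sends a hash of the pair $(I,\lceil\log_{1+\eta}p_Y\rceil)$.

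The model lists as candidates all integer pairs $(i,r)$ with
\[
1\le i\le L/\delta,\qquad V_i\le\eta^{-\lambda}q_{Y_i},\qquad \frac{\eta^\lambda}2\le\frac{q_{Y_i}}{(1+\eta)^r}\le\frac1\delta .
\]
It sets $X=(q_{Y_i}/(1+\eta)^r)^{1/\lambda}$ for a candidate with the received hash, and $X=0$ if there is none. The expected number of candidates is $O(\eta^{-\lambda}\delta^{-1}\cdot\lambda\eta^{-1}\log(1/\eta))$. A hash of $O(\lambda\log(1/\eta))$ bits therefore makes the probability of a false match at most $\delta$. By Markov's inequality, each of the events $I>L/\delta$ and $q_Y/p_Y>1/\delta$ also has probability at most $\delta$.

Let $X^\star=(q_Y/p_Y)^{1/\lambda}$, and suppose none of these three events occurs. If $X^\star\ge\eta$, the teacher's pair is a candidate, and $X^\star/(1+\eta)\le X\le X^\star$. If $X^\star<\eta$, then $0\le X\le X^\star$. In either case,
\[
|X-X^\star|\le\eta+\eta X^\star .
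\]
This holds in all $n$ repetitions with probability at least $0.9$.

Finally, $\mathbb E[X^\star]=\bc$, and Jensen's inequality gives $\mathbb E[(X^\star)^2]\le1$ since $\lambda\ge2$. By Chebyshev's inequality, the average of the $X^\star$ is within $\eta$ of $\bc$ with probability at least $0.9$. So, with probability at least $0.8$, the average of the $X$ is within $2\eta+\eta(1+\eta)\le4\eta$ of $\bc$. The message has $O(\lambda\eta^{-2}\log(1/\eta))=O_\eps(\lambda)$ bits. \qed
\end{proof}

\end{document}
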